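# Collision Memory Versus Sensing in Cooperative Relaying: Stability Region and a Tight $K^{-3/2}$ Law for a Single Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salman, El-Keyi, Nafie and Hasna showed that multi-packet reception at the destination can replace channel sensing at a half-duplex relay, under a condition on the channel. We ask how far this exchange can be pushed when the destination stores $K$ received signals and later cancels the packets it has decoded. We keep their Rayleigh fading, Bernoulli arrivals and source protocol, and we let the destination acknowledge a packet before decoding it. For unlimited memory and any number of sources, we find the stability region in closed form. A relay that transmits at random attains it on every channel, so sensing adds nothing. For one source and finite $K$, we compare a non-sensing relay, which learns the outcome of each slot after it ends, with their sensing scheme, which uses no memory. The worst-case relative throughput loss, over all rates and mean link gains, is $\Theta(K^{-3/2})$. The lower bound holds for every adaptive policy, provided that the destination does not combine signals, acknowledgements are not withheld, and packets carry no backlog information. For open-loop relays, the worst-case loss is $\Omega(K^{-1/2})$.

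## I. Introduction

Bursty sources leave some of their time slots empty, and a relay can use these slots to forward packets that the destination missed. Finding the empty slots requires sensing, which costs energy and is prone to error. It is therefore useful to know how much receiver capability makes sensing unnecessary.

In [2], Sadek, Liu and Ephremides analyzed a relay that transmits only in idle slots. In [1], Salman et al. added multi-packet reception (MPR) at the destination. They compared a sensing-based cooperative (SBC) scheme with a decision-based cooperative (DBC) scheme, whose relay transmits at random. Their Theorem 1 gives a channel condition under which the two schemes have the same single-source throughput. Related studies treat full-duplex relays [3] and relays that accept only part of the traffic [4]. In all of these models, a signal that cannot be decoded in its own slot is discarded. In [5], the authors bounded the throughput of a secondary user that infers a hidden primary queue from feedback, again without recovering collisions.

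Recovering stored collisions is also well established. In [6], the authors observed that a receiver may acknowledge one packet of an unresolved collision, and they attained the cut-set region of a single-hop erasure network. We borrow this early acknowledgement. In [7] and [8], a secondary receiver buffers signals and resolves them through the retransmissions of a backlogged primary user. The dependency chains below are of the kind used in [8] and in backward decoding [9]. In [10], the authors studied tree algorithms with finitely many signal memories. To our knowledge, the amount of memory needed to replace sensing at a relay has not been determined.

Our contributions, in the model of Section II, are as follows.

- For unlimited memory, we derive the stability region for any number of sources and any slot allocation. A DBC relay attains it. The equivalence in [1] thus holds for the whole region and without a channel condition (Theorem 1).
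- For one source and memory $K$, we construct non-sensing schemes that achieve a fraction $1-O(K^{-3/2})$ of the memoryless SBC throughput, uniformly over channels. They use two feedback bits per slot besides the acknowledgements (Theorem 2(a)).
- We prove that no non-sensing policy improves this order in the worst case. Hence a relative loss of at most $\varepsilon$ on every channel takes $\Theta(\varepsilon^{-2/3})$ stored signals. An open-loop relay, such as that of the DBC scheme, needs $\Omega(\varepsilon^{-2})$ (Theorem 2(b), (c)).

Section II gives the model. Sections III and IV present the schemes for unlimited and finite memory. Section V proves the tight law, and Section VI concludes.

## II. System Model

There are $M$ sources $s_1,\dots,s_M$, a half-duplex relay $r$ and a destination $d$. Each slot is assigned independently to $s_i$ with probability $w_i>0$, and all nodes know its owner. Packets join $s_i$ at the ends of slots, according to independent Bernoulli processes of rates $\lambda_i$. Packet queues are unlimited and initially empty. A slot is *busy* if its owner has a packet, and *idle* otherwise.

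### A. Physical Layer

The link signal-to-noise ratios (SNRs) are exponential, independent across links, and i.i.d. over slots. Transmitters do not know their current values. A *channel* is a choice of the rate $R>0$ and of the mean SNRs. A link is *on* if its SNR exceeds $\eta=2^R-1$.

Let $f_i$, $f_{s_ir}$ and $b$ be the probabilities that the links $s_i$–$d$, $s_i$–$r$ and $r$–$d$ are on. Suppose that $s_i$ and $r$ transmit together and reach $d$ with SNRs $X$ and $Y$. The two packets are *jointly decodable* if both links are on and $X+Y>2^{2R}-1$. Let $v_i$ be the probability of this event. The source packet alone can be decoded by treating the other as noise if $X>\eta(1+Y)$, and symmetrically for the relay packet. Define

$$T_i=(1-f_i)f_{s_ir},\qquad a_i=f_i+T_i,\qquad H_i=(1-f_i)b+v_i .$$

A *signal* is what the destination receives in one slot. The destination carries at most $K$ signals from one slot to the next, and it remembers all decoded packets. It may process any current or stored signal after subtracting the packets it knows, and it may ignore a signal. It does not otherwise combine signals. The receiver of [1] has $K=0$.

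A signal *yields* a packet if that packet is first decoded from it. This requires the packet's link to have been on. A signal can yield two packets only if they are jointly decodable, because $X>\eta(1+Y)$ and $Y>\eta$ imply $1+X+Y>(1+\eta)^2$.

### B. Medium Access Layer

Acknowledgements (ACKs) are instantaneous and error-free. The nodes obey the following rules.

- A source sends its head packet in each of its slots until the packet is acknowledged, and then drops it. Packets carry no information on backlogs or arrival times.
- The relay either listens or transmits. It transmits a packet accepted earlier, or a dummy packet known to $d$.
- A listening relay may accept the source packet if the $s_i$–$r$ link is on. It then acknowledges the packet at once.
- The destination acknowledges a packet at the latest when it decodes it. It may also acknowledge an undecoded packet of the current slot if that packet's link is on.

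A *policy* specifies the choices left to $r$ and $d$, and may be randomized. We distinguish three classes.

- A *sensing* policy may use the whole past and all current queue lengths.
- A *non-sensing* policy chooses whether to transmit from the slot's owner and the record of earlier slots: who sent which packet, the fading, and the ACKs. Decisions at the end of a slot may also use the record of that slot.
- An *open-loop* policy is a non-sensing policy whose listening slots are drawn independently of the arrivals and fading. In these slots, the relay accepts every packet that it receives and that $d$ does not acknowledge. The DBC relay with dummy packets is an example.

The system is *stable* if the number of packets that have arrived but are not yet **decoded** is bounded in probability. Stability implies that the expected number of packets of $s_i$ decoded in $L$ slots is $\lambda_iL+o(L)$.

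### C. The Single-Source Benchmark

For $M=1$ we drop the index $i$. Let $g\le f$ and $h\le b$ be the probabilities that the source packet and the relay packet, respectively, can be decoded within a slot that contains both. The SBC throughput of [1] is the maximum over $\beta\in[0,1]$ of $\min\{\mu,\mu_u\}$, where

$$\mu=(1-\beta)a+\beta g,\qquad \mu_u=\frac{b\mu}{(1-\beta)T+b-\beta h}.$$

Here $\mu$ decreases in $\beta$, and $\mu_u$ is linear-fractional, hence monotone. Also, $\mu_u\le\mu$ exactly when $\beta\le T/(T+h)$. The maximum is therefore at $0$ or $T/(T+h)$:

$$\lambda_{\rm SBC}=\max\{\lambda_{\rm I},\lambda_{\rm C}\},\qquad \lambda_{\rm I}=\frac{ab}{T+b},\qquad \lambda_{\rm C}=\frac{ah+gT}{T+h}.\tag{1}$$

Let $\lambda^*(K)$ be the supremum of the rates stabilized by non-sensing policies with memory $K$. For $\lambda<\lambda_{\rm C}$, a DBC relay that transmits with probability slightly above $T/(T+h)$ gives both queues negative drift. Hence

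$$\lambda^*(K)\ge\lambda_{\rm C}\quad\text{for all }K\ge0.\tag{2}$$

## III. Decision-Based Scheme With Unlimited Memory

### A. Description of the Scheme

The relay keeps one queue. In a slot of $s_i$ it transmits with probability $\alpha_i$, using a dummy if it is empty. Otherwise it listens, and accepts a packet that it receives and $d$ misses. A lone packet is decoded whenever its link to $d$ is on. When two packets are sent, the destination acts as follows.

- If they are jointly decodable, it acknowledges both.
- If exactly one link is on, it acknowledges the packet on that link.
- If both links are on but joint decoding fails, it acknowledges the relay packet with probability $\theta_i$, and the source packet otherwise. This case has probability $q_i=f_ib-v_i=b-H_i>0$.

In the last two cases, it keeps the signal until it has decoded the acknowledged packet.

### B. Stability Region Analysis

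Define

$$\psi_i(x)=\min\Big\{w_ib,\ \ w_i(f_i+H_i)-x,\ \ w_iH_i-\Big(1+\frac{H_i}{T_i}\Big)(x-w_if_i)\Big\}.$$

**Theorem 1.** *Let $K=\infty$, and fix any channel and allocation. If some policy, with or without sensing, is stable, then*

$$\lambda_i\le w_ia_i\ \text{ for all } i,\qquad \sum_{i=1}^M\psi_i(\lambda_i)\ge0.\tag{3}$$

*If these inequalities are strict, the scheme above is stable for suitable $\alpha_i,\theta_i$. For $M=1$, the maximum stable throughput is $f+TH/(T+H)$.*

*Proof.* Take a stable policy. Along a subsequence of horizons, let $w_i\alpha_i$ be the limiting expected fraction of slots that belong to $s_i$ and in which the relay transmits. The fading in a slot is independent of its owner and of the decision to transmit. Every decoded packet left its source over a link that was on, either to $d$ or to a listening relay. Thus

$$\lambda_i\le w_i\big(f_i+(1-\alpha_i)T_i\big).\tag{4}$$

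A signal from a slot of $s_i$ yields on average at most $f_i$ packets if the relay listens. If the relay transmits, the bound is $\mathbb P(\text{some link to } d \text{ is on})+v_i=f_i+H_i$. Moreover, the source components of these signals yield packets at rate at most $\lambda_i$, and their relay components at rate at most $w_i\alpha_ib$. Hence

$$\sum_i\lambda_i\le\sum_i\min\{w_i(f_i+\alpha_iH_i),\ \lambda_i+w_i\alpha_ib\}.$$

Substituting $\alpha_i\le1$ and the upper bound on $\alpha_i$ from (4) gives (3).

Now assume strict inequalities. Choose $x_i\in(\lambda_i,w_ia_i)$ with $\sum_i\psi_i(x_i)>0$. Under the scheme, a nonempty source $s_i$ is served with probability

$$\mu_i=w_i\big[(1-\alpha_i)a_i+\alpha_i(f_i-\theta_iq_i)\big].$$

Since $H_i+\theta_iq_i\le b$, a nonempty relay queue has drift at most $-\sum_i\nu_i$ in every state of the sources, where

$$\nu_i=w_i\big[\alpha_i(H_i+\theta_iq_i)-(1-\alpha_i)T_i\big].$$

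If $x_i\ge w_if_i$, take $\theta_i=0$ and $\alpha_i=1-(x_i-w_if_i)/(w_iT_i)$. Otherwise take $\alpha_i=1$ and $\theta_i=\min\{1,(w_if_i-x_i)/(w_iq_i)\}$. In both cases $\mu_i\ge x_i$ and $\nu_i\ge\psi_i(x_i)$.

Each nonempty queue therefore has uniformly negative drift, and the empty state is accessible from every state. Foster's criterion, applied to the sum of squared queue lengths, shows that the empty state has finite mean return time.

Finally, consider a packet acknowledged before it is decoded. Its signal contains one other packet, which is a dummy or is acknowledged by $d$ strictly later. Whenever all queues are empty, the destination can thus decode everything, in reverse order of acknowledgement. The undecoded packets all arrived after the last visit to the empty state, so their number is bounded in probability. ∎

As an example, take source $s_1$ in the first numerical case of [1], with $w_1=1$. The condition of [1] fails there, and the SBC throughput is $0.035$. Theorem 1 gives $0.041$ without sensing.

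## IV. Feedback-Based Schemes With Finite Memory

From here on, $M=1$. By (2), it remains to approach $\lambda_{\rm I}$. Put $\varphi=f/a$, so that

$$\frac1{\lambda_{\rm I}}=\frac1a+\frac{1-\varphi}{b}.\tag{5}$$

After each slot, the destination reports whether it was busy and, if the relay transmitted, whether the $r$–$d$ link was on. Both schemes below use two kinds of phase.

- In a *listening phase*, the relay listens until a source packet departs. It accepts the packet if it receives it and $d$ does not. With a nonempty source, the duration is geometric with mean $1/a$, and the departure is direct with probability $\varphi$.
- In a *transmission phase*, the relay repeats one packet, or a dummy if it is empty, until the $r$–$d$ link is on. The destination ignores all but the last slot, in which it acknowledges the relay packet. It decodes that packet if the slot is idle, and stores the signal if the slot is busy.

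We maintain the invariant that all stored signals can be resolved once a single packet, the *key*, is decoded. The relay always sends the key if it holds it. When a signal is stored, the head packet of the source becomes the key. In both schemes the relay then listens until this packet is decoded or accepted, which preserves the invariant. In particular, a transmission phase that ends in an idle slot clears the memory. We call this a *flush*.

### A. Clearing the Memory Through the Direct Link

The first scheme works in blocks. The relay runs listening phases and follows each acceptance by one transmission phase. If the last slot of that phase carries two jointly decodable packets, $d$ decodes both. A block ends when a packet is received directly while the relay listens. After $K$ transmission phases in a block, the relay declines all packets until the block ends. At most $K$ signals are stored, and the end of the block clears them.

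**Lemma 1.** *For every channel and every $K\ge1$,*

$$\lambda^*(K)\ge\big(1-(1-\varphi)^K\big)\Big(1+\frac{(1-\varphi)v}{b}\Big)\lambda_{\rm I}.$$

*Proof.* Saturate the source and put $p=(1-\varphi)^K$. A block has on average $(1-p)/\varphi$ listening phases, not counting the declining period. Each of them, with its possible transmission phase, lasts $1/\lambda_{\rm I}$ slots and removes $1+(1-\varphi)v/b$ source packets on average. Declining adds $p/f\le p/(\varphi\lambda_{\rm I})$ slots on average. The mean block length is thus at most $1/(\varphi\lambda_{\rm I})$, and the departure rate is at least the stated bound.

The controller has finitely many states, and it behaves as in saturation while the source is nonempty. At any smaller arrival rate, a long source queue therefore has negative drift over a fixed number of slots. Foster's criterion applies. At most $K+1$ undecoded packets lie outside the source, so the system is stable. ∎

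### B. Clearing the Memory Through Idle Slots

If the direct link is weak, the relay must empty the source before the memory fills. A transmission after a departure is useful whether or not the source has become empty, and it reveals which is the case. Skipping that transmission drains the source faster, but risks listening to an idle slot. The second scheme raises the skipping probability in stages.

Let $K=4^k$ with $k\ge1$, let $\varphi\le K^{-1/2}$, and put $\kappa=\lambda_{\rm I}/b$. By (5), $\kappa\le2$ and $\lambda_{\rm I}\le2/3$. Define

$$d_0=0,\qquad d_i=\min\Big\{1,\frac{4\cdot8^i}{\kappa\sqrt K}\Big\}\quad(i\ge1).$$

Let $i^*\le k$ be the first index with $d_{i^*}=1$. Divide the rounds $j=1,2,\dots$ into consecutive stages. Stage $i$, for $0\le i<i^*$, has $K/2^{i+1}$ rounds, and stage $i^*$ has all remaining rounds. Set $\delta_j=d_i$ for $j$ in stage $i$. The scheme is as follows.

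1. *Waiting.* The relay runs transmission phases one after another. The first busy slot starts a *cycle*. The phase running in that slot is completed, and round 1 begins.
2. *Round $j$.* The relay runs a listening phase. With probability $1-\delta_j$ it then runs a transmission phase, and otherwise it skips that phase. After a flush it returns to step 1. If a skip is followed by an idle slot, which the relay discovers by listening to it, it goes to step 3. Otherwise round $j+1$ proceeds.
3. *Recovery.* The relay runs a transmission phase. After a flush it returns to step 1. Otherwise, $d$ discards the last signal and sends no ACK. The relay then listens, accepting packets as usual, until an idle slot is reported, and repeats step 3.

Fewer than $K$ rounds have $\delta_j<1$. Counting the opening phase, a cycle therefore stores at most $K$ signals.

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $K=4^k\ge4$ and $\varphi\le K^{-1/2}$, this scheme stabilizes every $\lambda<(1-C_0K^{-3/2})\lambda_{\rm I}$.*

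*Proof.* See Appendix A. ∎

## V. Sensing at the Relay Versus Memory at the Destination

**Theorem 2.** *Let $M=1$ in the model of Section II. There are absolute constants $c,C>0$ such that the following hold.*

*(a) For every channel and every $K\ge1$,*
$$\lambda^*(K)\ge(1-CK^{-3/2})\,\lambda_{\rm SBC}.$$
*For each fixed channel, $\lambda^*(K)\ge\lambda_{\rm SBC}$ once $K$ is large enough.*

*(b) For every $K\ge1$ there is a channel, depending on $K$, on which*
$$\lambda^*(K)\le(1-cK^{-3/2})\,\lambda_{\rm SBC}.$$

*(c) On that channel, no open-loop policy with memory $K$ stabilizes a rate above $(1-cK^{-1/2})\lambda_{\rm SBC}$.*

*Proof.* For (a), we may assume $K=4^k\ge4$, since $\lambda^*$ is nondecreasing and $C$ can be enlarged. If $\varphi\le K^{-1/2}$, apply Lemma 2. Otherwise Lemma 1 gives $\lambda^*(K)\ge(1-e^{-\sqrt K})\lambda_{\rm I}$. With (2), this proves the first claim. The second follows because $0<\varphi<1$ and $v>0$, so the bound of Lemma 1 eventually exceeds $\lambda_{\rm I}$.

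For (b) and (c), it suffices to treat $K$ above an absolute constant. Smaller $K$ are covered by monotonicity, after reducing $c$.

**Step 1: the channel.** Take $\eta=(4K^3)^4$. Give the $s$–$d$ link mean SNR $\eta^{1/2}$, and the other two links mean SNR $\eta^{5/4}$. Call a slot *regular* if $s$–$d$ is off, $s$–$r$ is on, $r$–$d$ is on, and $Y\le\eta(1+X)$. Each of these four conditions fails with probability at most $\eta^{-1/4}$. For the last one, use $\mathbb P(Y>\eta X)=1/(1+\eta^{1/4})$.

A slot is thus irregular with probability $\gamma\le K^{-3}$. Since $a,b\ge1-\gamma$, (5) gives

$$\lambda_{\rm SBC}\ge(1-\gamma)/2.\tag{6}$$

The signal of a busy regular slot can yield only the relay packet, and only after its source packet is known. A *busy period* is a maximal interval of busy slots.

**Lemma 3.** *Consider an interval of busy regular slots. No packet first sent by the source in the interval is decoded within it. At most $2K+1$ signals of the interval ever yield a packet, and at most $K$ do if the interval starts a busy period.*

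*Proof.* Suppose that $x$ is the first such packet to be decoded within the interval. It is decoded as the relay packet of a slot in the interval, after the source packet $x'$ of that slot is known. The source dropped $x$ when the relay accepted it, so $x'$ is a later packet. Then $x'$ was also first sent in the interval and was decoded before $x$, a contradiction.

A signal whose source packet stays unknown throughout the interval is useful only if it is in memory at the end. There are at most $K$ such signals. The only source packet that can become known is the initial head packet, and only if it was sent before the interval. When it is decoded, at most $K+1$ signals are available, and the source never sends it again. ∎

**Step 2: wasted slots.** Fix a stable non-sensing policy. Call a regular slot *wasted* if the relay accepts no packet in it and its signal never yields a packet. Over the first $L$ slots, let $N_d$ count the decoded packets, $N_w$ the wasted slots and $N_{ir}$ the irregular slots.

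Charge each decoded packet once to the slot whose signal yielded it, and once to the slot in which the relay accepted it. If it was never accepted, put both charges on the former slot, which is then irregular. A regular slot receives at most one charge, since its signal yields nothing when the relay listens. An irregular slot receives at most four. Hence $2N_d+N_w\le L+3N_{ir}$, and

$$2\lambda+\limsup_{L\to\infty}\frac{\mathbb EN_w}{L}\le1+3\gamma.\tag{7}$$

For (b), rates below $1/2-K^{-3/2}$ need no argument, by (6). By (7), we may then assume $|\lambda-1/2|\le K^{-3/2}$.

**Step 3: one busy period.** Condition on all fading and on the randomness of the policy. The policy is then a deterministic function of the pattern of busy and idle slots. Call a slot *open* if the relay listens and would accept the packet were the slot busy. Call it *closed* otherwise. This status is determined by the pattern of the earlier slots.

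Put $n=4K+1$. Call a busy period *clean* if the $n$ slots beginning at its start are regular and lie within the horizon. Condition also on the past at the start of a clean period, when the source holds exactly one packet. Let $\sigma_t=+1$ if the $t$-th slot is open when the preceding $t-1$ slots are all busy, and let $\sigma_t=-1$ otherwise. The sequence $\sigma$ is now fixed, however adaptive the policy is.

By Lemma 3, during the first $n$ slots of the period packets leave the source exactly in the open slots. Let $A_t$ count the arrivals in the first $t$ slots, and put

$$W_t=2A_t-t,\qquad B_t=\sigma_1+\dots+\sigma_t.$$

The backlog after $t$ busy slots is $1+(W_t-B_t)/2$. Up to truncation at $n$, the length of the period is therefore $\tau=\min\{t\ge1:W_t<B_t\}$. Define

$$\mathcal E=\{\tau<n,\ \sigma_{\tau+1}=+1\}\ \cup\ \{\text{more than }K\text{ of }\sigma_1,\dots,\sigma_{\tau\wedge n}\text{ equal }-1\}.$$

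In the first event, the relay listens to the idle slot that follows the period. In the second, Lemma 3 shows that some closed slot yields nothing. Either way a slot is wasted, and different periods waste different slots.

**Lemma 4.** *Let $W$ be a simple symmetric random walk started at $0$. For all $K$ above an absolute constant, and every sequence $\sigma$,*

$$\mathbb P(\mathcal E)\ge\tfrac1{100}K^{-3/2}\,\mathbb E[\tau\wedge n].$$

*Proof.* See Appendix B. ∎

The likelihood ratio of $n$ Bernoulli($\lambda$) arrivals to $n$ fair ones lies between $(1-2K^{-3/2})^n$ and $(1+2K^{-3/2})^n$. For large $K$ it is in $[1/2,2]$, so Lemma 4 holds for the actual arrivals with $1/400$ in place of $1/100$. Let $S$ be the sum of $\tau\wedge n$ over the clean periods. Summing over the possible starting slots gives

$$\mathbb EN_w\ge\tfrac1{400}K^{-3/2}\,\mathbb ES.\tag{8}$$

**Step 4: $S$ is a constant fraction of the horizon.** At most $n(N_{ir}+1)$ busy periods are not clean, so there are at most $S+n(N_{ir}+1)$ busy periods in all. Each idle slot is followed by the start of one with probability $\lambda\ge1/3$. The number $N_{id}$ of idle slots therefore satisfies

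$$\mathbb EN_{id}\le3\,\mathbb ES+O(n)(\gamma L+1).$$

An idle slot yields at most one packet, and an irregular slot at most two. Divide the remaining slots into maximal intervals and apply Lemma 3. An interval that starts a clean period yields at most $\tau\wedge n$ packets. Any other interval yields at most $n$, and it starts a period that is not clean or follows an irregular slot. Consequently,

$$\mathbb EN_d\le4\,\mathbb ES+O(n^2)(\gamma L+1).$$

Since $\mathbb EN_d/L\to\lambda$ and $n^2\gamma=O(1/K)$, we get $\liminf\mathbb ES/L\ge1/10$ for large $K$. Now (7) and (8) give

$$2\lambda\le1-\tfrac1{4000}K^{-3/2}+3K^{-3}.$$

Together with (6), this proves (b). Part (c) follows from (6), (7) and the next lemma.

**Lemma 5.** *On this channel, for large $K$, every stable open-loop policy with $\lambda\ge1/3$ has $\liminf\mathbb EN_w/L\ge c_1K^{-1/2}$, where $c_1>0$ is absolute.*

*Proof.* See Appendix C. ∎

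This completes the proof of Theorem 2. ∎

## VI. Conclusion

With unlimited collision memory and early acknowledgements, sensing does not enlarge the stability region of the network of [1] on any channel. With one source and $K$ stored signals, the best non-sensing relay falls short of the memoryless SBC throughput by a fraction $\Theta(K^{-3/2})$ in the worst case. Open-loop relays cannot attain this order.

We have not optimized the constants, and the extremal channels use a rate $R$ of order $\log K$. The lower bounds do not cover receivers that combine signals, withheld acknowledgements, or sources that report their backlog. The finite-memory law for several sources remains open.

## Appendix A: Proof of Lemma 2

Fix $0<\lambda\le\lambda_{\rm I}$. Because of the dummy packets, the phases and the source queue do not depend on the relay queue. The cycles are therefore i.i.d. They have finite mean length, because continuous listening empties the source when $\lambda<a$, and because the number of recovery attempts has a geometric tail, as shown below.

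**Length of a cycle.** Let $N\ge1$ be the last round completed before a flush or recovery. Let $\xi_0$ count the arrivals from the start of the cycle to the end of the opening phase, and let $\xi_j$ count those in round $j$. We may generate these variables independently for all $j$, and $N$ is a stopping time. We have $\mathbb E\xi_0\le\kappa\le2$. For $j\ge1$, (5) gives

$$\mathbb E\xi_j=\lambda\Big(\frac1a+\frac{1-\delta_j}{b}\Big)\le1+\varphi\kappa-\kappa\delta_j.\tag{9}$$

Each of these intervals lasts at most the sum of two geometric variables, whose second moment is at most $2(1/a+1/b)^2$. Since $\lambda(1/a+1/b)\le1+\varphi\kappa\le2$, we have $\mathbb E\xi_j^2\le2+8=10$. The martingale $U_j=\sum_{l=0}^j(\xi_l-\mathbb E\xi_l)$ thus satisfies

$$\mathbb EU_{j\wedge N}^2\le10(1+\mathbb EN)\le20\,\mathbb EN.$$

For $i<i^*$, let $J_i<K$ be the last round of stage $i$. On $\{N\ge J_i\}$, the backlog after that round is

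$$1+\xi_0+\sum_{j=1}^{J_i}(\xi_j-1)\ge0.$$

For $1\le i<i^*$, the terms $\kappa\delta_j$ of stage $i$ sum to $2\cdot4^i\sqrt K$, while $\varphi\kappa J_i\le2\sqrt K$. By (9), this event forces

$$U_{J_i}\ge2\cdot4^i\sqrt K-2\sqrt K-3\ge4^i\sqrt K.$$

Chebyshev's inequality gives

$$\mathbb P(N\ge J_i)\le\frac{20\,\mathbb EN}{16^iK}.$$

This also holds for $i=0$, by Markov's inequality. Therefore

$$\mathbb E\delta_N\le\sum_{i<i^*}d_{i+1}\,\mathbb P(N\ge J_i)\le\frac{1280\,\mathbb EN}{\kappa K^{3/2}}.\tag{10}$$

**Cost of recovery.** A transmission phase whose first slot is idle ends in a flush with probability

$$\frac{b}{b+\lambda-b\lambda}\ge\frac1{1+\kappa}\ge\frac13.$$

Let $F_j$ be the event that round $j$ occurs and the source is empty just after its listening phase. Given $F_j$, the round is the last with probability at least $1/3$. Hence $\mathbb P(F_j)\le3\,\mathbb P(N=j)$, and recovery is entered with probability

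$$\sum_j\delta_j\,\mathbb P(F_j)\le3\,\mathbb E\delta_N.$$

Each recovery attempt follows an idle slot, so it succeeds with probability at least $(1-\lambda)/3\ge1/9$. A cycle thus has at most $27\,\mathbb E\delta_N$ attempts on average.

Every round removes a source packet, so the mean cycle length is at least $\mathbb EN/\lambda$. By (10) and $\lambda/\kappa\le b$, the long-run number $\omega$ of attempts per slot satisfies

$$\omega\le C_1bK^{-3/2},\qquad C_1=27\cdot1280.$$

**Stability of the relay.** The relay listens to busy slots a fraction $\lambda/a$ of the time, and accepts packets at rate $(1-\varphi)\lambda$. It listens to one idle slot per recovery attempt, and to no others. Each attempt also causes at most one unacknowledged transmission phase. Acknowledged phases, including those with dummies, therefore occur at rate at least $b(1-\lambda/a-\omega)-\omega$. By (5), this exceeds the acceptance rate by at least

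$$b\big(1-\lambda/\lambda_{\rm I}-2C_1K^{-3/2}\big),$$

which is positive under the hypothesis of the lemma with $C_0=2C_1$.

Let $A$ and $D$ count the acceptances and acknowledged phases in a cycle, so that $\mathbb EA<\mathbb ED$. Over the cycle, the relay backlog changes from $Q$ to at most $(Q-D)^++A$. Foster's criterion and Wald's identity give a finite set of system states with finite mean return time. Both queues are thus bounded in probability. At most $K$ further packets await decoding, so the system is stable. ∎

## Appendix B: Proof of Lemma 4

We use two standard devices, a likelihood-ratio comparison [11] and the fourth moment method [12].

**Stopping at a record.** Suppose that $t\ge1$ and $B_t\ge B_s$ for all $0\le s\le t$. We claim that

$$\mathbb P(\tau=t)\ge\frac{\mathbb P(\tau\ge t)}{t+2}.\tag{11}$$

Put $\ell=B_{t-1}=B_t-1$. For $s<t$, let $B'_s$ be the element of $\{\ell,\ell+1\}$ with the parity of $s$. Then $B'_s\ge B_s$ and $B'_{t-1}=\ell$. Define

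$$p_s(x)=\mathbb P(W_s=x,\ W_u\ge B_u\text{ for all }u\le s).$$

Define $p'_s$ likewise for a walk started at $B'_0\ge0$ with boundary $B'$. For $x\le y$ with the parity of $s$, we have

$$p_s(x)p'_s(y)\ge p_s(y)p'_s(x).\tag{12}$$

This is clear for $s=0$. One unrestricted step preserves it: for $x<y$, add the four inequalities for the pairs $(x\pm1,y\pm1)$. Imposing the next boundaries also preserves it. Indeed, the right side vanishes unless $x\ge B'_{s+1}\ge B_{s+1}$, and in that case none of the four factors changes.

Take $s=t-1$ and $x=\ell$ in (12), and sum over $y\ge\ell$. This gives

$$\mathbb P(W_{t-1}=\ell\mid\tau\ge t)\ge\frac{p'_{t-1}(\ell)}{\sum_yp'_{t-1}(y)}.$$

Subtract $\ell$ from the primed walk, and prepend an upward step if it then starts at $1$. Its surviving paths become the nonnegative paths of length $2j$ from $0$, where $j=\lfloor t/2\rfloor$. There are $\binom{2j}{j}$ such paths, of which $\binom{2j}{j}/(j+1)$ end at $0$. The ratio above is therefore $1/(j+1)$. From $\ell$, a downward step gives $\tau=t$. Since $2(j+1)\le t+2$, (11) follows.

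**The stopped walk.** Put $m=\mathbb E[\tau\wedge n]\ge1$ and $V=W_{\tau\wedge n}$. Optional stopping for the martingales $W_t$, $W_t^2-t$ and $W_t^4-6tW_t^2+3t^2+2t$ gives

$$\mathbb EV=0,\qquad \mathbb EV^2=m,\qquad \mathbb EV^4\le6nm.$$

By Hölder's inequality, $m\le(\mathbb E|V|)^{2/3}(6nm)^{1/3}$. Hence

$$\mathbb EV^+=\tfrac12\mathbb E|V|\ge\frac{m}{\sqrt{24n}}.\tag{13}$$

Let $\mathcal R$ be the set of $t\in\{1,\dots,n-1\}$ with $B_{t+1}>\max_{0\le s\le t}B_s$. For $t\in\mathcal R$, (11) applies and $\{\tau=t\}\subseteq\mathcal E$.

On $\{\tau<n\}$ we have $V=B_\tau-2$. Each of the levels $2,\dots,B_\tau$ is first reached by $B$ at a time $t+1\le\tau$ with $t\in\mathcal R$. Therefore

$$\mathbb E[V^+;\tau<n]\le\sum_{t\in\mathcal R}\mathbb P(\tau\ge t)\le(n+1)\,\mathbb P(\mathcal E).\tag{14}$$

If more than $K$ of $\sigma_1,\dots,\sigma_n$ equal $-1$, then $\{\tau\ge n\}\subseteq\mathcal E$. Otherwise $\tau\ge n$ requires $W_{4K}\ge B_{4K}\ge2K$, which has probability at most $e^{-K/2}$ by Hoeffding's inequality. In both cases, the Cauchy–Schwarz inequality gives

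$$\mathbb E[V^+;\tau\ge n]\le\sqrt{m\big(\mathbb P(\mathcal E)+e^{-K/2}\big)}.\tag{15}$$

With $z=\mathbb P(\mathcal E)/m$, (13)–(15) imply

$$\frac1{\sqrt{24n}}\le(n+1)z+\sqrt{z+e^{-K/2}}.$$

For large $K$, the left side exceeds $0.1K^{-1/2}$. If $z<K^{-3/2}/100$, the right side is at most $0.04K^{-1/2}+O(K^{-3/4})$, a contradiction. ∎

## Appendix C: Proof of Lemma 5

By (7), $1/3\le\lambda\le2/3$. Condition on the fading and on the listening schedule. Divide the horizon into blocks of $n'=12K$ slots. Consider two consecutive blocks of regular slots, and condition on the past at their start.

Let $Q$ be the initial source backlog. Among the first $t$ slots of the pair, let $O_t$ count the listening slots and $A_t$ the arrivals. Let $m$ be the number of slots in the second block in which the relay transmits. There are two cases, in which $c_0>0$ denotes an absolute constant.

- *$Q+\lambda t\le O_t$ for some $t\in[n',2n']$.* By the Berry–Esseen theorem, $A_t\le\lambda t-\sqrt{n'}$ with probability at least $c_0$. Every busy listening slot removes a packet. On this event, at least $\sqrt{n'}$ listening slots are therefore idle and wasted.
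- *$Q+\lambda t>O_t$ for all $t\in[n',2n']$.* With probability at least $c_0$, we have $A_t\ge\lambda t+1$ throughout this range. To see this, apply Berry–Esseen to $\{A_{n'}\ge\lambda n'+2\sqrt{n'}\}$ and Kolmogorov's inequality to the later increments. Only the initial head packet can leave the source while the relay transmits, since no other packet at the source has been sent with the direct link on. The whole second block is therefore busy. By Lemma 3, at least $m-2K-1$ of its slots are wasted.

Since $m\le n'$, the expected waste in the pair is at least $c_0(m-2K-1)/\sqrt{n'}$ in both cases.

A regular slot yields a packet only if the relay transmits. By stability, the relay thus transmits in an expected long-run fraction of at least $\lambda-2\gamma$ of the slots. The expected fraction of pairs that contain an irregular slot is at most $2n'\gamma$. Counting those pairs as zero, the long-run expected average of $m-2K-1$ is at least

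$$n'\big(\tfrac13-2\gamma\big)-2(n')^2\gamma-2K-1\ge K$$

for large $K$. Each slot belongs to at most two pairs, so

$$\liminf_{L\to\infty}\frac{\mathbb EN_w}{L}\ge\frac{c_0K}{2(n')^{3/2}}=c_1K^{-1/2}.\qquad∎$$
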